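# Sharp Integrability of One-Way Optimal Flows and Applications to Stability Analysis

Claude

*Autonomous unpublished manuscript*

SUMMARY. — We study the continuous traffic model with one-way streets, linear personal costs and no interior sources, in any bounded simply connected plane domain. For a continuous cost matrix we prove an $L^p$ estimate of the optimal flow, independent of the shape of the domain, for $2<p<2+2\pi/\theta$. Here $\theta$ is the largest angle between the street directions in the metric of the cost; for diagonal costs the range is $2<p<6$. We deduce a stability estimate for changes of the cost on sets of small area. An example with smooth data shows that the exponents are sharp.

## Integrabilità ottimale dei flussi a senso unico e applicazioni all'analisi di stabilità

SOMMARIO. — Per il modello continuo del traffico a senso unico, con costi lineari a matrice continua e senza sorgenti interne, si determina l'esponente critico di integrabilità del flusso ottimale nella classe dei domini piani limitati e semplicemente connessi. Se ne deduce una stima di stabilità rispetto al costo.

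## INTRODUCTION

In [1], M. De Luca studies the continuous traffic model of A. Maugeri (see [2]). The flow $u$ has nonnegative components and minimizes the integral of $(Au|u)+2(f|u)$ for a given demand. It is shown there that replacing $A$ by $A^*$ changes the optimal flow, in $L^2$, by at most a multiple of $\|(A-A^*)u\|_{L^2}$, where $u$ is one of the two optimal flows. Suppose that the change comes from roadworks, so that $A-A^*$ is bounded and supported in a set of small area $\sigma$. The inequality then gives no rate, unless we know *how strongly an optimal one-way flow can concentrate*.

We answer this question for simply connected domains without interior sources. Let $A$ be continuous and, for simplicity, diagonal. If $2<p<6$, and if $f$ and some feasible flow belong to $L^p$, then so does the optimal flow, however irregular the boundary is. For data in $L^6$, roadworks change the flow by $O(\sigma^{1/3-\varepsilon})$. Both $6$ and $1/3$ are sharp in this class of domains. We also find the sharp exponents for continuous non-diagonal matrices, and a small gain of integrability for measurable ones.

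Without the sign constraint, the stream function solves a linear Dirichlet problem. For the Laplacian, the exponent common to all plane Lipschitz domains is $4$ (see [3]). In simply connected domains, the threshold $4$ for derivatives of conformal maps is the subject of Brennan's conjecture, recently proved in [4] and [5]. Our exponent always exceeds $4$, and we do not use these results.

With the sign constraint, the gradient of the stream function is confined to a quadrant. The regularity theories of [6] and [7] concern bounded constraint sets, where integrability is not in question. For the quadrant, the usual local estimates fail, since every nondecreasing $H^1$ function of one variable is a local minimizer. We know of no earlier estimate of the present kind for this constraint.

The proofs adapt several known ideas: Lipschitz truncation ([8], [9]), the comparison of gradient constraints with obstacles [6], and the covering method of [10]. Lemma 3.1 rests on Kolmogorov's device of taking powers of a function with values in a sector. Other gains of integrability due to sign conditions are found in [11] and, by means of an asymmetric truncation, in [12].

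## 1. - Hypotheses and preliminaries

Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain. A *one-way flow* is a field $u\in L^2(\Omega,\mathbb R^2)$ with $u_1,u_2\ge0$ and $\operatorname{div}u=0$. We assign the demand by fixing a one-way flow $w$. Let $K_w$ be the closure in $L^2$ of the one-way flows that equal $w$ outside some compact subset of $\Omega$. Throughout we assume:

*a*) $A=(a_{ij}(x))$ is symmetric and measurable, and $\nu|\xi|^2\le(A\xi|\xi)\le\nu^{-1}|\xi|^2$ for some $\nu>0$;

*b*) $f\in L^2(\Omega,\mathbb R^2)$.

The optimal flow is the unique $u^0\in K_w$ such that

$$\int_\Omega(Au^0+f\,|\,u-u^0)\,dx\ge0,\qquad\forall u\in K_w.\tag{1.1}$$

Define $\vartheta_A(x)\in\,]0,\pi[$ by $\cos\vartheta_A=a_{12}/\sqrt{a_{11}a_{22}}$. When $A$ is continuous on $\bar\Omega$, we set

$$\theta=\max_{\bar\Omega}\vartheta_A,\qquad p_\theta=2+\frac{2\pi}{\theta},\qquad r_\theta=2+\frac{2\theta}{\pi}.\tag{1.2}$$

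Thus $1/p_\theta+1/r_\theta=1/2$. For diagonal $A$ we have $p_\theta=6$ and $r_\theta=3$.

Sections 2 and 3 construct two comparison functions. Section 4 contains the main theorems, and Section 5 shows that they are sharp.

Every one-way flow has the form $(\partial_2U,-\partial_1U)$. After changing the independent variable $x_1$ into $-x_1$, we have

$$u=(\partial_2U,\partial_1U),\qquad S=\begin{pmatrix}a_{22}&a_{12}\\a_{12}&a_{11}\end{pmatrix},\qquad F=(f_2,f_1),$$

and the cost becomes $(S\nabla U|\nabla U)+2(F|\nabla U)$. Note that $\vartheta_S=\vartheta_A$. We call $U\in H^1_{\rm loc}$ *monotone* if $\nabla U\in L^2$ and $\partial_1U,\partial_2U\ge0$.

Squares have sides parallel to the axes, $kR$ is the concentric dilate of $R$, and $\mathbf 1=(1,1)$. Monotone functions are continuous. Indeed, for $x,y$ in a square $R$ of side $\ell$ we have $U(y-\ell\mathbf 1)\le U(x)\le U(y+\ell\mathbf 1)$, and averaging in $y$ gives $\operatorname{osc}_RU\le C\|\nabla U\|_{L^2(3R)}$.

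Let $G$ be the stream function of $w$. We call a monotone $U$ *admissible* if $U-G$ has compact support in $\Omega$. By simple connectivity, $K_w$ is the closure of the flows of admissible functions. The next lemma identifies it with the convex set of [1].

LEMMA 1.1: Let $\Omega$ be Lipschitz and $w\in H^1$. Then $K_w$ is the $L^2$ closure of the set $K$ of one-way flows in $H^1$ with the same trace as $w$.

PROOF: Let $T_\delta$ be smooth and odd, with $0\le T_\delta'\le1$, $T_\delta=0$ on $[-\delta,\delta]$, and $T_\delta'=1$ outside $[-2\delta,2\delta]$. If $U$ is monotone, so is $G+T_\delta(U-G)$, and its gradient tends to $\nabla U$ in $L^2$ as $\delta\to0$. Hence:

(1.3) if $U$ is monotone and $U-G\in C(\bar\Omega)$ vanishes on $\partial\Omega$, then the flow of $U$ belongs to $K_w$.

This gives $K\subset K_w$. Conversely, let $U$ be admissible, and let $\omega\Subset\Omega$ be an open set containing the support of $U-G$. The mollifications $U_k$ are monotone on $\omega$ and converge uniformly to $U$. For large $k$, the function $G+1_\omega T_\delta(U_k-G)$ is admissible. It lies in $H^2$, because $G\in H^2\cap W^{1,4}$, so its flow is in $K$. Let $k\to\infty$ and then $\delta\to0$. ∎

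LEMMA 1.2: To prove $\|u^0\|_p\le C(\|w\|_p+\|f\|_p)$, it suffices to prove this bound for $\nabla U$, whenever $U\ge G$ is admissible and

$$\int_\Omega(S\nabla U+F\,|\,\nabla(U-Z))\,dx\le0\quad\text{for all monotone }Z\text{ with }G\le Z\le U.\tag{1.4}$$

PROOF: Take increasing compact sets $\Gamma_j$ whose interiors exhaust $\Omega$. Let $U_j$ minimize the cost among monotone functions equal to $G$ outside $\Gamma_j$. Their flows converge to $u^0$ in $L^2$, being projections onto increasing closed convex sets with union dense in $K_w$. By Fatou's lemma it suffices to bound $\nabla U_j$ uniformly.

The function $U=\max(U_j,G)$ satisfies (1.4), as one sees by using the competitor $Z-(G-U_j)_+$ for $U_j$. The function $\min(U_j,G)$ is reduced to the same case by the symmetry $U(x)\mapsto-U(-x)$. ∎

Gradients and data are extended by zero outside their domains. We write $\langle g\rangle_R$ for the mean of $g$ over $R$, and

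$$e(g,\lambda)=\int_{\mathbb R^2}(|g|-\lambda)_+^2\,dx.$$

For $p>2$ and measurable $B$,

$$\int_0^\infty\lambda^{p-3}e(g,\lambda)\,d\lambda=c_p\|g\|_p^p,\qquad\int_B|g|^2\le2\lambda^2|B|+2e(g,\lambda).\tag{1.5}$$

## 2. - Truncation of a one-way flow

LEMMA 2.1: Let $U\ge G$ be admissible and $\lambda>0$. There is a monotone $V$ with $G\le V\le U$ and $|\nabla V|\le\lambda+|w|$, such that $B=\{V<U\}$ satisfies

$$|B|\le C\lambda^{-k}\int_\Omega(|\nabla U|-\lambda/3)_+^k\,dx,\qquad k=1,2.\tag{2.1}$$

The constant $C$ is absolute.

PROOF: Put $W=U-G$. Call $x$ *good* if $W(x)>0$ and $U(x)-U(x-a\mathbf 1)\le\lambda a$ for every $a>0$ such that $[x-a\mathbf 1,x]\subset\Omega$. At almost every other point of $\{W>0\}$, the one-dimensional maximal function of $(|\nabla U|-\lambda/3)_+$ in the direction $\mathbf 1$ exceeds $\lambda/3$. By the Hardy–Littlewood inequality on lines, the measure of these points is bounded by the right side of (2.1).

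Fix a good $x$, and set

$$\beta(y)=\max\{0,x_1-y_1,x_2-y_2\},\qquad\hat y=x-\beta(y)\mathbf 1,\qquad Z(y)=U(x)-\lambda\beta(y)-G(y).$$

Then $\hat y\le y$ componentwise, and $\beta$ is constant on the segment $I_y=[\hat y,y]$.

We have $Z(x)>0$, and $Z\le W$ along the half-line $x-a\mathbf 1$ until it leaves $\Omega$. Since $W$ has compact support, $Z(x-a\mathbf 1)$ has a first zero $a_0>0$ before this happens. If $\beta(y)\le a_0$ and $I_y\subset\Omega$, monotonicity gives

$$Z(y)\le Z(z)\le U(\hat y)-G(z)\le W(z),\qquad\forall z\in I_y.\tag{2.2}$$

Consider the open set

$$D=\{y:\ \beta(y)<a_0,\ I_y\subset\Omega,\ Z(y)>0\}.$$

By (2.2), $I_y\subset\operatorname{supp}W$ for $y\in D$, and hence for $y\in\bar D$. Let $y\in\partial D$. If $\beta(y)=a_0$, then $Z(y)\le Z(\hat y)=0$. If $\beta(y)<a_0$, then $Z(y)\le0$ because $y\notin D$. Thus $Z=0$ on $\partial D$.

It follows that $V_x=G+1_DZ$ has gradient $-\lambda\nabla\beta$ on $D$ and $\nabla G$ elsewhere. So $V_x$ is monotone, $|\nabla V_x|\le\lambda+|w|$, $G\le V_x\le U$, and $V_x(x)=U(x)$.

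Let $V$ be the supremum of $G$ and of the $V_x$, for $x$ in a countable dense subset of the good points. The conditions on the gradient pass to finite maxima and then to the weak limit. By continuity, $V=U$ at all good points. ∎

This already gives an estimate of Meyers type (see [13]).

THEOREM 2.2: Under *a*) and *b*), there is $p_0=p_0(\nu)>2$ such that, for $2<p<p_0$ and $w,f\in L^p$,

$$\|u^0\|_p\le C(\nu,p)\,(\|w\|_p+\|f\|_p).$$

PROOF: Let $U$ satisfy (1.4). Put $b=|w|+|f|$ and $E(\mu)=e(\nabla U,\mu)$, and apply Lemma 2.1 with $\lambda=3\mu$. By (2.1), $\mu^2|B|\le-C\mu E'(\mu)$. The choice $Z=V$ in (1.4) gives

$$\int_B|\nabla U|^2\le C\mu^2|B|+Ce(b,\mu).$$

Outside $B$ we have $|\nabla U|\le3\mu+b$ a.e. Hence $E(4\mu)\le-C\mu E'(\mu)+Ce(b,\mu)$. Since $E$ is convex, $E(\mu)\le E(4\mu)-3\mu E'(\mu)$, so the same bound holds for $E(\mu)$. Integration by parts yields

$$\int_0^T\mu^{p-3}E\,d\mu\le C(p-2)\int_0^T\mu^{p-3}E\,d\mu+Cc_p\|b\|_p^p,$$

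where $C=C(\nu)$. For $C(p-2)<1$ we conclude by (1.5) and Lemma 1.2. ∎

## 3. - Comparison with an obstacle problem

Fix $\theta_1\in\,]0,\pi[$ and exponents $2<s<p<q<2+2\pi/\theta_1$. Let $\Sigma$ be a smooth symmetric matrix field satisfying, on the $\rho$-neighbourhood of $\Omega$,

$$\frac\nu2I\le\Sigma\le\frac2\nu I,\qquad\vartheta_\Sigma\le\theta_1,\qquad|\nabla\Sigma|\le\frac1\rho.\tag{3.1}$$

Put $\mathcal L=\sum\Sigma_{ij}\partial_i\partial_j$ and $\mathcal Mg=(M|g|^s)^{1/s}$, where $M$ is the uncentred maximal operator over squares. The operator $\mathcal M$ is sublinear and bounded on $L^p(\mathbb R^2)$. Constants in this section depend only on $\nu$, $\theta_1$ and the exponents, and not on $\rho$ or $\Omega$.

The critical exponent comes from the following lemma.

LEMMA 3.1: There are $c_0,C>0$ with the following property. Let $R$ be a square of side at most $c_0\rho$ meeting $\Omega$. If $P\in C^1\cap H^2_{\rm loc}(2R)$ is monotone and $\mathcal LP\ge0$, then

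$$\langle|\nabla P|^q\rangle_R^{1/q}\le C\langle|\nabla P|\rangle_{2R}.$$

PROOF: After rescaling, $R$ has side $1$ and $|\nabla\Sigma|\le c_0$. Set

$$\alpha=\big(\sqrt{\Sigma_{11}}\,e^{-i\vartheta_\Sigma/2},\ \sqrt{\Sigma_{22}}\,e^{i\vartheta_\Sigma/2}\big),\qquad\zeta=\alpha_1\partial_1P+\alpha_2\partial_2P,\qquad\mathcal D=\bar\alpha_1\partial_1+\bar\alpha_2\partial_2.$$

Since $\operatorname{Re}(\bar\alpha_i\alpha_j)=\Sigma_{ij}$, we have $|\zeta|\simeq|\nabla P|$ and $\mathcal D\zeta=\mathcal LP+O(|\zeta|)$. Monotonicity gives $|\arg\zeta|\le\theta_1/2$.

Choose $m$ with $q/2<m<\min\{q,1+\pi/\theta_1\}$. Then $\operatorname{Re}\zeta^{m-1}\ge c|\zeta|^{m-1}$. Let $\chi\in C_c^\infty(2R)$, with $0\le\chi\le1$ and $\chi=1$ on $R$. For a large integer $k$, put

$$\phi=\chi^k\zeta^m,\qquad J=\int\chi^{k-1}|\zeta|^m.$$

We have

$$\mathcal D\phi=m\chi^k\zeta^{m-1}\mathcal LP+O(\chi^{k-1}|\zeta|^m),$$

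while integration by parts gives $|\int\mathcal D\phi|\le CJ$. Taking real parts and using $\mathcal LP\ge0$, we get $\int\chi^k|\zeta|^{m-1}\mathcal LP\le CJ$. Therefore $\|\mathcal D\phi\|_1\le CJ$.

Let $\alpha^0$ be the value of $\alpha$ at the centre of $R$, and $\mathcal D_0$ the corresponding constant coefficient operator. Up to a linear change of variables, $\mathcal D_0$ is the Cauchy–Riemann operator, and

$$\mathcal D_0\phi=\operatorname{div}\big((\bar\alpha^0-\bar\alpha)\phi\big)+\mathcal D\phi+(\operatorname{div}\bar\alpha)\phi.$$

Convolve with the fundamental solution, which is $O(1/|x|)$. Since $1<q/m<2$, the Calderón–Zygmund and Young inequalities give

$$\|\phi\|_{q/m}\le Cc_0\|\phi\|_{q/m}+CJ.$$

For small $c_0$, the integral $I=\int\chi^{kq/m}|\zeta|^q$ thus satisfies $I^{m/q}\le CJ$.

Finally, let $\kappa=(m-1)/(q-1)<m/q$, and take $k$ so large that $k-1\ge\kappa kq/m$. By Hölder's inequality, $J\le I^\kappa(\int_{2R}|\zeta|)^{1-\kappa}$. Since $m/q-\kappa=(1-\kappa)/q$, the assertion follows. ∎

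We now carry this estimate up to an arbitrary boundary.

LEMMA 3.2: There are $N\ge2$, $\delta>0$ and $C$ with the following property. Let $\omega\subset\Omega$ be open, and let $V\in C^2(\bar\omega)$ and $H\in C^1\cap H^2(\omega)$ be monotone. Suppose that $Y=H-V$ is nonnegative, with compact support in $\omega$, and that $\mathcal LH\ge0$ a.e. on $\{Y>0\}$. Put $h=|\nabla Y|$ and $g=1_\omega|\nabla V|$. Then

$$e(h,N\tau)\le N^{2-q}e(h,\tau)+Ce(\mathcal Mg,\delta\tau)\qquad\text{for }\tau>C\|h\|_2/\rho.\tag{3.2}$$

PROOF: Extend $Y$ by zero. We shall use Lemma 3.1 with an exponent $\bar q\in\,]q,2+2\pi/\theta_1[$.

*Step 1: a decomposition on one square.* Let $R$ be an open square of side $\ell\le c_0\rho$ meeting $\Omega$, and let $\eta>\langle g^s\rangle_{6R}^{1/s}$. By Morrey's inequality, the oscillation of $V$ on any closed square contained in $\omega\cap6R$ is at most $\kappa=C_1\eta\ell$.

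Let $D=\{x\in2R:Y(x)>\kappa\}$. We claim that, for $x\in D$,

$$x+[0,2\ell]^2\subset\{Y>0\}.$$

Otherwise, take the smallest square $x+[0,a]^2$ containing a zero $y$ of $Y$. It lies in $\operatorname{supp}Y\subset\omega$, so

$$0=H(y)-V(y)\ge H(x)-V(x)-\kappa>0,$$

a contradiction. All the squares $x+[0,2\ell]^2$ contain the upper right vertex $z$ of $2R$. Hence $|V-V(z)|\le\kappa$ on $D$.

Let $\psi$ be smooth and convex, with $\psi=0$ on $]-\infty,0]$ and $\psi'=1$ on $[\kappa,\infty[$. Define

$$P=\psi(H-V(z)-3\kappa)\ \text{ on }D,\qquad P=0\ \text{ on }2R\setminus D.$$

This function vanishes where $Y\le2\kappa$. It is therefore a monotone subsolution of $\mathcal L$ in the whole of $2R$, with $|\nabla P|\le h+g$. By Lemma 3.1,

$$\langle|\nabla P|^{\bar q}\rangle_R^{1/\bar q}\le C(\langle h\rangle_{2R}+\eta).\tag{3.3}$$

Where $Y>5\kappa$ we have $\nabla P=\nabla H$, and so $h\le|\nabla P|+g$. Where $Y=0$ we have $h=0$. On the remaining set, the monotonicity of $H$ gives $h\le(\partial_1+\partial_2)Y+3g$. Moreover,

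$$\int_R(\partial_1+\partial_2)\min\{Y,5\kappa\}\le10\kappa\ell.$$

Consequently,

$$\langle(h-|\nabla P|)_+\rangle_R\le C\eta.\tag{3.4}$$

If $\langle h\rangle_{2R}\le2\tau$, we deduce that, for every $N\ge2$,

$$\langle(h-N\tau)_+\rangle_R\le C\big(N^{1-\bar q}\tau+\langle g^s\rangle_{6R}^{1/s}\big).\tag{3.5}$$

Indeed, the bound with $\eta$ as last term follows from (3.3) and (3.4) if $\eta\le\tau$, and is trivial if $\eta>\tau$. Then let $\eta$ decrease.

*Step 2: covering.* For each $x$ with $h(x)>2\tau$, take the largest square centred at $x$ on which $h$ has mean $2\tau$. Its side is at most $\|h\|_2/(2\tau)$, and the means on larger concentric squares are smaller. By Vitali's lemma, there are disjoint squares $R_j$ of this family such that the $5R_j$ cover $\{h>2\tau\}$. They satisfy

$$\tau\sum_j|R_j|\le\int(h-\tau)_+.$$

For $\tau>C\|h\|_2/\rho$ we may apply (3.5) to each $5R_j$. Its last term is at most $\inf_{R_j}\mathcal Mg$. Summing, we obtain

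$$\int(h-N\tau)_+\le CN^{1-\bar q}\int(h-\tau)_++C\int(\mathcal Mg-N^{1-\bar q}\tau)_+.$$

Integration over the levels above $\tau$ gives

$$e(h,N\tau)\le CN^{2-\bar q}e(h,\tau)+CN^{\bar q}e(\mathcal Mg,N^{1-\bar q}\tau).$$

It remains to fix $N$ large. ∎

LEMMA 3.3: Let $w\in L^p$, and let $U,V,\lambda$ be as in Lemma 2.1. There is a monotone $H$, with $V\le H\le U$, such that

$$\int_\Omega(\Sigma\nabla H\,|\,\nabla(H-U))\le\frac C\rho\int_\Omega|\nabla H|\,(U-H).\tag{3.6}$$

Moreover, if $h=|\nabla(H-V)|$ and $\lambda>C\|h\|_2/\rho$, then

$$e(h,L\lambda)\le CL^{2-q}\|h\|_2^2+Ce(\mathcal Mw,\lambda),\qquad\forall L\ge1.\tag{3.7}$$

PROOF: Take a smooth domain $\omega\Subset\Omega$ containing the support of $U-V$. For large $k$, the mollifications $V_k\le U_k$ are monotone on $\bar\omega$ and coincide near $\partial\omega$. Solve

$$\mathcal LX=n(X-U_k)_+-n(V_k-X)_+\ \text{ in }\omega,\qquad X=V_k\ \text{ on }\partial\omega.$$

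The maximum principle bounds the right side by $\sup|\mathcal LU_k|+\sup|\mathcal LV_k|$. By the $W^{2,4}$ estimate, a subsequence converges as $n\to\infty$ to a function $H_k\in W^{2,4}\subset C^1$ with

$$V_k\le H_k\le U_k,\qquad\mathcal LH_k\ge0\text{ on }\{H_k>V_k\},\qquad\mathcal LH_k\le0\text{ on }\{H_k<U_k\}.$$

We check that $H_k$ is monotone. Where it touches an obstacle, its gradient is that of the obstacle. In the open set $\{V_k<H_k<U_k\}\Subset\omega$ it is smooth, and $v=\partial_1H_k$ solves

$$\partial_1\Big(\frac{\Sigma_{11}}{\Sigma_{22}}\,\partial_1v+2\frac{\Sigma_{12}}{\Sigma_{22}}\,\partial_2v\Big)+\partial_2^2v=0.$$

This equation is elliptic and has no zero order term, so $v\ge0$ by the minimum principle. The same argument applies to $\partial_2H_k$.

For $Z\in H^1(\omega)$ with $V_k\le Z\le U_k$ we have $(Z-H_k)\mathcal LH_k\le0$. Hence

$$\int_\omega(\Sigma\nabla H_k\,|\,\nabla(H_k-Z))\le\frac C\rho\int_\omega|\nabla H_k|\,|H_k-Z|.\tag{3.8}$$

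The choice $Z=V_k$ bounds $H_k$ in $H^1(\omega)$. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to a monotone $H$ with $V\le H\le U$. The functions $\max\{V_k,\min\{H,U_k\}\}$ tend to $H$ strongly in $H^1$. Using them in (3.8) shows that $H_k\to H$ strongly. Now $Z=U_k$ gives (3.6), once we put $H=V$ outside $\omega$.

We have $|\nabla V_k|\le\lambda+w_k$, where the mollifications $w_k$ of $|w|$ converge in $L^p(\mathbb R^2)$. For $\delta\tau\ge2\lambda$, the last term of (3.2), written for $H_k$ and $V_k$, is therefore at most $Ce(\mathcal Mw_k,\lambda)$. In the limit,

$$e(h,N\tau)\le N^{2-q}e(h,\tau)+Ce(\mathcal Mw,\lambda),\qquad\tau\ge\max\{1,2/\delta\}\lambda.$$

Iterating and using $e(h,\cdot)\le\|h\|_2^2$, we obtain (3.7). ∎

## 4. - Integrability and stability with respect to the cost

THEOREM 4.1: Let $\Omega$ be bounded and simply connected. Let $A$ be continuous on $\bar\Omega$ and satisfy *a*). If $2<p<p_\theta$ and $w,f\in L^p$, then the solution of (1.1) satisfies

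$$\|u^0\|_{L^p(\Omega)}\le C\big(\|w\|_{L^p(\Omega)}+\|f\|_{L^p(\Omega)}\big).\tag{4.1}$$

The constant depends only on $p,\nu,\theta$, the modulus of continuity of $A$, and an upper bound for $|\Omega|$. If $A$ is constant, it depends only on $p$ and $A$.

PROOF: Normalize $\|w\|_p+\|f\|_p=1$, and let $U$ satisfy (1.4). The choice $Z=G$ gives $\|\nabla U\|_2\le C$. Put $E(\mu)=e(\nabla U,\mu)$. Choose $\theta_1\in\,]\theta,\pi[$ and $s,q$ as in Section 3.

Let $\varepsilon\le\nu/4$ be small. Extend $S$ by its value at a nearest point of $\bar\Omega$, and mollify. This gives a matrix $\Sigma$ satisfying (3.1) and $|\Sigma-S|\le\varepsilon$ on $\Omega$. The number $\rho$ depends on $\varepsilon$, $\nu$ and the modulus of continuity. Below, $C$ does not depend on $\varepsilon$, $L$ or $\lambda$.

Take $V,B$ from Lemma 2.1 and $H,h$ from Lemma 3.3. By (2.1) and (1.5),

$$\lambda^2|B|+\int_B|\nabla U|^2\le CE(\lambda/3)\le C.\tag{4.2}$$

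Put $d=\|\nabla(U-H)\|_2$. Since $U-H$ vanishes outside $B$, the Poincaré inequality gives

$$\|U-H\|_2\le C|B|^{1/2}d\le Cd/\lambda.$$

For $\lambda\ge\lambda_0=C/(\varepsilon\rho)$, the right side of (3.6) is thus at most $\varepsilon d\,\|\nabla H\|_{L^2(B)}$. Add (3.6) to (1.4) with $Z=H$. We find

$$\frac\nu2d^2\le d\,\big(\varepsilon\|\nabla U\|_{L^2(B)}+\|f\|_{L^2(B)}+\varepsilon\|\nabla H\|_{L^2(B)}\big).$$

Since $\|\nabla H\|_{L^2(B)}\le\|\nabla U\|_{L^2(B)}+d$, it follows from (4.2) and (1.5) that

$$d^2\le C\varepsilon^2E(\lambda/3)+Ce(f,\varepsilon\lambda).\tag{4.3}$$

Also $h\le|\nabla(U-H)|+1_B(|\nabla U|+\lambda+|w|)$, so

$$\|h\|_2^2\le C\big(E(\lambda/3)+e(f,\varepsilon\lambda)+e(w,\lambda)\big)\le C.\tag{4.4}$$

In particular (3.7) applies for $\lambda\ge\lambda_0$, after enlarging the constant in $\lambda_0$.

Now $|\nabla U|\le|\nabla(U-H)|+h+\lambda+|w|$, and $|w|\le\mathcal Mw$ a.e. Combining (3.7), (4.3) and (4.4), we get, for $L\ge1$ and $\lambda\ge\lambda_0$,

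$$E((L+2)\lambda)\le C(\varepsilon^2+L^{2-q})E(\lambda/3)+Ce(f,\varepsilon\lambda)+Ce(\mathcal Mw,\lambda).$$

Let $I(T)=\int_0^T\lambda^{p-3}E(\lambda)\,d\lambda$, which is finite. Multiply the last inequality by $\lambda^{p-3}$ and integrate over $]\lambda_0,T[$. Using (1.5), the boundedness of $\mathcal M$ on $L^p$, and $E\le C$ for the lower levels, we obtain

$$I(T)\le C(L+2)^{p-2}(\varepsilon^2+L^{2-q})\,I(T)+C',$$

with $C'$ independent of $T$. Since $p<q$, we can choose first $L$ and then $\varepsilon$ so that the coefficient of $I(T)$ is at most $1/2$. Letting $T\to\infty$ and using Lemma 1.2, we obtain (4.1).

For constant $A$, the estimate is invariant under dilations, so we may assume $|\Omega|=1$. ∎

In the setting of [1] with a Lipschitz domain, every $w\in K$ belongs to all $L^p$ with $p<\infty$. The condition on the demand is then automatic.

THEOREM 4.2: Let $\Omega$ and $A$ be as in Theorem 4.1. Let $r_\theta<r<\infty$, define $p$ by $1/p+1/r=1/2$, and suppose $w,f\in L^p$. Let $A^*,f^*$ satisfy only *a*) and *b*), and let $u^{0*}\in K_w$ be the corresponding optimal flow. Then

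$$\|u^0-u^{0*}\|_2\le C(\|w\|_p+\|f\|_p)\,\|A-A^*\|_r+\nu^{-1}\|f-f^*\|_2,\tag{4.5}$$

with $C$ as in Theorem 4.1. In particular, if $f^*=f$ and $A^*=A$ outside a set of area $\sigma$, then $\|u^0-u^{0*}\|_2=O(\sigma^{1/r})$.

PROOF: As in [1, Theorem 2.1], test each of the two variational inequalities with the solution of the other and add. This gives

$$\nu\|u^0-u^{0*}\|_2\le\|(A-A^*)u^0\|_2+\|f-f^*\|_2.$$

Since $2<p<p_\theta$, Hölder's inequality and (4.1) complete the proof. ∎

## 5. - An example of sharpness

We show that, for every constant matrix $A$, estimate (4.1) fails at $p=p_\theta$ and (4.5) fails at $r=r_\theta$, even for smooth $w$ and $f$. The example concerns the class of all simply connected domains. It does not exclude better exponents in special domains, such as convex ones.

In the reflected coordinates of Section 1, let

$$\Omega=\,]-1,1[^2\ \setminus\ ]-1,0]^2,\qquad\gamma=\frac{\pi}{\pi+\theta},$$

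$$z=\frac{x_1}{\sqrt{S_{11}}}\,e^{-i(\pi-\theta)/2}+\frac{x_2}{\sqrt{S_{22}}}\,e^{i(\pi-\theta)/2},\qquad\Phi=\operatorname{Re}z^\gamma.$$

Since $\sum S_{ij}\partial_iz\,\partial_jz=0$, we have $\operatorname{div}(S\nabla\Phi)=0$. In $\Omega$ we have $|\arg z|<(\pi+\theta)/2$. Thus $\Phi$ is positive in $\Omega$ and vanishes on the two sides meeting at the origin. Moreover $|\arg z^{\gamma-1}|<\theta/2$, whence $\partial_1\Phi,\partial_2\Phi>0$.

Take smooth nondecreasing functions $\chi$ and $\psi$, which pass from $0$ to $1$ within $[-\frac12,-\frac14]$ and $[\frac14,\frac13]$ respectively. Set

$$U=\chi(x_1)\chi(x_2)\Phi,\qquad G=\psi(x_1+x_2)U,\qquad F=S\nabla(\Phi-U).$$

Then $G$ and $F$ are smooth on $\bar\Omega$. The functions $U$ and $G$ are monotone and agree on $\partial\Omega$, so the flow of $U$ belongs to $K_w$ by (1.3). It is optimal, because $S\nabla U+F=S\nabla\Phi$ is divergence free. Near the origin $|u^0|\simeq|x|^{\gamma-1}$, and $(1-\gamma)p_\theta=2$. Hence

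$$u^0\notin L^{p_\theta}(\Omega).$$

We turn to stability. Choose a disc $D\Subset\,]0,\frac14[^2$ whose dilates $2^{-j}D$ are disjoint. Choose a nonzero $\phi\in C_c^\infty(D)$, so small that $\Phi+\phi$ is monotone. The function $(S\nabla\Phi|\nabla\phi)$ has integral zero. It is not identically zero, since the integral curves of $S\nabla\Phi$ leave $D$. It is therefore negative on a set $D_-$ of positive measure.

For a finite set $J$ of positive integers with maximum $n$, put $\delta=2^{-n\gamma}$ and

$$\phi_J(x)=\delta\sum_{j\in J}\phi(2^jx),\qquad b=\delta\sum_{j\in J}2^{j\gamma}\,1_{2^{-j}D_-},\qquad A^*=(1+b)A,\qquad f^*=f.$$

Then $0\le b\le1$, and $U+\phi_J$ is monotone by the homogeneity of $\Phi$. Scaling and the identity $\gamma r_\theta=2$ give

$$\|b\|_{r_\theta}\simeq\delta(\#J)^{1/r_\theta},\qquad\|\nabla\phi_J\|_2+\|b\nabla U\|_2\le C\delta\sqrt{\#J},\qquad\int b\,(S\nabla U|\nabla\phi_J)=-c\,\delta^2\#J,$$

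with $c>0$. Let $U^*$ be the stream function of $u^{0*}$, and test its variational inequality with $U+\phi_J$. Since $S\nabla U+F$ is divergence free,

$$0\le\int\big((1+b)S\nabla(U^*-U)+bS\nabla U\ \big|\ \nabla\phi_J-\nabla(U^*-U)\big)\le C\delta\sqrt{\#J}\,\|u^0-u^{0*}\|_2-c\,\delta^2\#J.$$

Therefore

$$\|u^0-u^{0*}\|_2\ge c'\delta\sqrt{\#J}.$$

For $J=\{1,\dots,n\}$, the ratio of the left side to $\|A-A^*\|_{r_\theta}$ is at least a multiple of $n^{1/2-1/r_\theta}$, which tends to infinity. So (4.5) fails at the endpoint.

For $J=\{n\}$, the cost matrix is doubled on a set of area $\sigma\simeq4^{-n}$, and the flow changes by at least a multiple of $\sigma^{1/r_\theta}$. For diagonal costs, this lower bound is $\sigma^{1/3}$.
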